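# A Smoothness Threshold for Finite Mechanisms with Variance-Averse Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who evaluate a random payoff by its expectation minus $\gamma$ times its standard deviation. Kesselheim and Kodric constructed a smooth mechanism whose price of anarchy is unbounded for such agents. We determine how much smoothness is needed to guarantee that a different mechanism avoids this failure. Throughout, mechanisms do not know the prior, let agents opt out, and pay no subsidies.

The threshold is $\tau=\gamma^2/(1+\gamma^2)$. For every $\gamma>0$ and $\lambda<\tau$, there are single-parameter environments with $n$ agents that have a $(\lambda,0)$-smooth mechanism without payments, but in which *every* mechanism with finitely many actions has price of anarchy $\Omega(n)$. For $\lambda>\tau$, every conservatively $(\lambda,\mu)$-smooth mechanism can be converted into one with constant price of anarchy, assuming free disposal and valuation classes closed under restriction. The case $\lambda=\tau$ remains open.

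For a single item, $\gamma\ge1$, many bidders, and positive values confined to $[1,2]$, the best Bayes-Nash price of anarchy of a finite mechanism lies between $\gamma^2/2+1/2$ and $\gamma^2/2+4$. Simultaneous first-price and all-pay auctions achieve the same order, $O(1+\gamma^2)$, for subadditive bidders.

## 1 Introduction

Most welfare guarantees for simple mechanisms are proved by *smoothness*. One exhibits a deviation for each agent such that, unless the revenue is already high, the deviations together earn a $\lambda$-fraction of the optimal welfare. Such a deviation may fail most of the time. A risk-neutral agent does not mind this, but an agent who dislikes uncertainty may prefer to stay away.

Kesselheim and Kodric [8] examined this issue in two models. For normalized concave utility functions, they showed that smoothness guarantees lose at most a factor of $2$ if the deviations never lead to a negative payoff. In their *variance-aversion model*, a random payoff $Y$ is worth
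$$U(Y)=\mathbb E[Y]-\gamma\sqrt{\operatorname{Var}[Y]}.$$
For $\gamma\le1$, they bounded the price of anarchy of single-item first-price and all-pay auctions by $16$. They also gave, for every $\gamma>0$, a smooth mechanism with unbounded price of anarchy [8, Theorem 11].

That example concerns one particular way of assigning two items to two unit-demand agents. A designer could use another mechanism, and we will see that two first-price auctions would do. This leaves the following question: *If an environment has a smooth mechanism, does it have any mechanism that works for variance-averse agents?*

### 1.1 Our Contribution

As in [8], payments are non-negative and agents can opt out. A mechanism may be randomized, may treat agents differently, and may depend on $\gamma$, but not on the prior. We call it *finite* if every agent has finitely many actions. There is no bound on their number or on the running time. The answer to our question depends on how $\lambda$ compares to
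$$\tau=\frac{\gamma^2}{1+\gamma^2}.$$

**Main Result 1.** *For every $\gamma>0$ and $\lambda<\tau$, there are single-parameter environments with $n$ agents, $n$ arbitrarily large, that have a $(\lambda,0)$-smooth mechanism without payments, but in which every finite mechanism has price of anarchy $\Omega(n)$. This holds both for pure Bayes-Nash equilibria with independent values and for correlated equilibria.*

The environments are simple. Suppose that one of three facilities can be opened and that each agent can use just one of them. Opening a random facility for free has price of anarchy at most $3$ for risk-neutral agents and at most $6$ for normalized concave utilities. The price of anarchy stays constant for each $\gamma<1/\sqrt2$. For each $\gamma>1/\sqrt2$, no finite mechanism has a guarantee of better order than serving a single agent.

The threshold in Main Result 1 cannot be raised.

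**Main Result 2.** *Consider an environment with free disposal and valuation classes closed under restriction. Every conservatively $(\lambda,\mu)$-smooth mechanism with $\lambda>\tau$ can be converted into a mechanism whose price of anarchy is bounded in terms of $\lambda$, $\mu$ and $\gamma$ only. The conversion preserves finiteness.*

Conservative smoothness [15] asks that a deviating agent never pays more than her maximum value. It is weaker than the non-negativity condition of [8].

Both results rest on the fact that an agent has positive utility only if she is served with probability above $\tau$. For the lower bound, we start with agents who rarely have a positive value. Even these few cannot all be served with probability above $\tau$, so many agents must be content to opt out. We then give those agents a high value all the time. The optimum grows, while the distribution of actions does not change.

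The same argument determines the best guarantee for a single item up to an additive constant. Here we go beyond the range $\gamma\le1$ of [8].

**Main Result 3.** *For a single item, $\gamma\ge1$, sufficiently many bidders, and values in $\{0\}\cup[1,2]$, the best Bayes-Nash price of anarchy of a finite mechanism is between $\gamma^2/2+1/2$ and $\gamma^2/2+4$. For all $\gamma>0$, simultaneous first-price and all-pay auctions with subadditive bidders, who may abstain on any item, have price of anarchy at most $6\lceil8\gamma^2\rceil$.*

The single-item upper bound is attained by a lottery. The first-price auction has price of anarchy at least $1+\gamma^2$, so for large $\gamma$ it is not optimal.

### 1.2 Related Work

Smoothness is due to Roughgarden [12], and we use the version for mechanisms by Syrgkanis and Tardos [15]. To our knowledge, the results of [8] are the only earlier price-of-anarchy bounds for mechanisms in the variance-aversion model. Klose and Schweinzer [9] characterize bidding in all-pay auctions under mean-variance preferences.

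Lower bounds for entire classes of mechanisms are known for risk-neutral agents. Roughgarden [13] derives them from communication complexity, for approximate equilibria of mechanisms with not too many actions. Limits of winner-pays-bid mechanisms are studied in [4] and surveyed in [7]. Such bounds cannot give Main Result 1, because our environments are easy for risk-neutral agents. Filos-Ratsikas, Giannakopoulos and Lazos [6] prove a lower bound for all scheduling mechanisms by changing types while keeping an equilibrium fixed. Our proof shares this step.

We use several other existing ideas. Entry up to the point of zero utility is familiar from auctions with entry costs [10]. The expected rank of a random set, which governs our lower bound, is central to contention resolution [2]. Our existence arguments follow the equilibria in beliefs of Crawford [3] and the purification method of Schmeidler [14]. The lottery in Section 6 is a quasi-proportional auction [11] with an added fee. The deviation in Section 7 builds on the price sampling of Feldman, Fu, Gravin and Lucier [5], to which we add a step that controls the variance.

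## 2 Preliminaries

### 2.1 Setting

An *environment* consists of a set $N$ of $n$ players, a finite set $G$ of goods, and a family of feasible allocations $\mathbf x=(x_i)_{i\in N}$ with $x_i\subseteq G$. The bundles need not be disjoint. We assume *free disposal*: shrinking bundles preserves feasibility.

Player $i$ has a monotone valuation $v_i\colon2^G\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, taken from a class $\mathcal V_i$. We assume that $\mathcal V_i$ is *closed under restriction*: with $v_i$, it contains $x\mapsto v_i(x\cap S)$ for each $S\subseteq G$. We write $\mathrm{OPT}(\mathbf v)=\max_{\mathbf x}\sum_iv_i(x_i)$.

An environment is *binary* if $|G|=1$. A player is then either served or not, and her valuation is a number. For $R\subseteq N$, let $\operatorname{rk}(R)$ be the largest number of players in $R$ who can be served together.

A *mechanism* has action sets $\mathcal A_i$. It maps each action profile to a finitely supported lottery over feasible allocations and payments $p_i\ge0$. Each $\mathcal A_i$ contains an action $\bot$, opting out, that always yields $x_i=\emptyset$ and $p_i=0$. The *payoff* of player $i$ is $v_i(x_i)-p_i$.

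**Definition 1** ([15]). A mechanism is *$(\lambda,\mu)$-smooth* if there are randomized actions $a_i^*(\mathbf v,a_i)$ such that, for all $\mathbf v$ and $\mathbf a$,
$$\sum_i\mathbb E\big[v_i(x_i(a_i^*,\mathbf a_{-i}))-p_i(a_i^*,\mathbf a_{-i})\big]\ge\lambda\,\mathrm{OPT}(\mathbf v)-\mu\sum_i\mathbb E[p_i(\mathbf a)].$$
Let $P_i(a_i)=\sup_{\mathbf a_{-i}}\mathbb E[p_i(\mathbf a)]$. The mechanism is *conservatively* smooth if, in addition, $P_i(d)\le v_i(G)$ for every $d$ in the support of $a_i^*(\mathbf v,a_i)$.

### 2.2 Solution Concepts

In a *Bayes-Nash equilibrium*, valuations are independent and a player's *signal* is her valuation. In a *correlated equilibrium*, valuations are fixed and her signal is her recommended action. In both cases, her utility $u_i$ is $U$ applied to the distribution of her payoff conditional on her signal. No fixed action may give a higher utility conditional on this signal. In particular, $u_i\ge0$.

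The standard deviation of a mixture is at least the average standard deviation of its components. Hence randomized deviations do not help either, and almost every action used in equilibrium is itself a best response.

The social welfare is $\mathrm{SW}=\mathbb E[\sum_iu_i]+\mathrm{Rev}$, where $\mathrm{Rev}$ is the expected sum of payments. The *price of anarchy* is the supremum of $\mathbb E[\mathrm{OPT}]/\mathrm{SW}$ over all instances and equilibria. Upper bounds apply to both solution concepts unless stated otherwise.

As $U(Y)\le\mathbb E[Y]$, we have $\mathrm{SW}\le\mathbb E[\sum_iv_i(x_i)]$. So our upper bounds also hold for the sum of values. Our lower bounds are proved for the sum of values. They therefore remain valid if welfare is evaluated before signals are received, as in [8, Observation 1].

### 2.3 Two Inequalities

Throughout, $\gamma>0$ and $\kappa=(1+\gamma^2)/2$, so that $\kappa(1-\tau)=1/2$. Part (a) below is a form of Cantelli's inequality, and part (b) uses the variance bound of Bhatia and Davis [1].

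**Lemma 2.**

(a) *If $U(Y)>0$, then $\Pr[Y>0]>\tau$. If $U(Y)\ge0$ and $Y$ is not almost surely zero, then $\Pr[Y>0]\ge\tau$.*

(b) *If $0\le Y\le V$, then $U(Y)\ge\kappa(\mathbb E[Y]-\tau V)$.*

*Proof.* Let $Y$ have mean $m$ and standard deviation $\sigma$.

In (a), we have $0\le m\le\mathbb E[Y\mathbf 1_{Y>0}]$. Cauchy–Schwarz gives $\Pr[Y>0]\ge m^2/(m^2+\sigma^2)$. This is at least $\tau$ if $m\ge\gamma\sigma$, and larger than $\tau$ if $m>\gamma\sigma$.

In (b), $Y^2\le VY$ gives $\sigma^2\le m(V-m)$. So $\gamma\sigma\le\frac12\big(m+\gamma^2(V-m)\big)$, which rearranges to the claim. ∎

## 3 Deterring Entry in an Arbitrary Mechanism

All our lower bounds for general mechanisms come from the following theorem. For $\alpha\in(0,1)$, let $R_\alpha$ contain each player independently with probability $\alpha$, and let $\rho(\alpha)=\mathbb E[\operatorname{rk}(R_\alpha)]$.

**Theorem 3.** *Consider a finite mechanism in a binary environment, and let $\alpha\in(0,1)$ and $H>1$. There exist*

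(a) *independent values in $\{0\}\cup[1,H]$ and a pure Bayes-Nash equilibrium, and*

(b) *fixed values in $[0,1]$ and a correlated equilibrium,*

*each with the following properties. The expected number of served players is at most $\rho(\alpha)$, and there is a set $Z$ of players who always have value at least $1$, with*
$$|Z|\ge n-\frac{\rho(\alpha)}{\alpha\tau}.$$

*Proof.* Let $U_i(v,a;\boldsymbol\pi)$ be the utility of player $i$ with value $v$ and action $a$ when the other players independently draw actions from $\pi_j\in\Delta(\mathcal A_j)$. This function is continuous in $(v,\boldsymbol\pi)$. For (a), we begin with an auxiliary prior.

**Claim 4.** *Let each value independently be $0$ with probability $1-\alpha$ and uniform on $[1,H]$ otherwise. There is a pure Bayes-Nash equilibrium in which players of value $0$ opt out.*

*Proof.* At value $0$ no payoff is positive, so opting out is a best response. Let $\nu$ be the uniform distribution on $[1,H]$. Given candidate action distributions $\pi_j$ for the positive values, set $\tilde\pi_j=(1-\alpha)\delta_\bot+\alpha\pi_j$ and $B_i(v,\boldsymbol\pi)=\arg\max_aU_i(v,a;\tilde{\boldsymbol\pi})$. Define
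$$\Gamma_i(\boldsymbol\pi)=\big\{\xi\in\Delta(\mathcal A_i):\ \xi(C)\ge\nu\{v:B_i(v,\boldsymbol\pi)\subseteq C\}\text{ for all }C\subseteq\mathcal A_i\big\}.$$

This set is convex. It is non-empty because it contains the distribution of the first best response in a fixed order. For fixed $v$ and $C$, the condition $B_i(v,\boldsymbol\pi)\subseteq C$ is open in $\boldsymbol\pi$. By Fatou's lemma, the right-hand sides above are lower semicontinuous, so $\Gamma_i$ has a closed graph. Kakutani's theorem gives a profile with $\pi_i\in\Gamma_i(\boldsymbol\pi)$ for all $i$.

Now partition $[1,H]$ into classes according to the set $B_i(v,\boldsymbol\pi)$. The inequalities defining $\Gamma_i$ are Hall's conditions for distributing the mass of each class among its best responses so that each action $a$ receives mass $\pi_i(a)$. As $\nu$ has no atoms, we can split each class accordingly. This gives pure best responses that induce $\boldsymbol\pi$. ∎

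In this equilibrium, the served players form a feasible subset of those with positive value. So their expected number is at most $\rho(\alpha)$.

Let $Z$ be the set of players $i$ who have utility $0$ at some value $z_i\in[1,H]$. Any other player has positive utility at all positive values. A positive payoff requires being served. By Lemma 2(a), she is therefore served with overall probability at least $\alpha\tau$. It follows that
$$(n-|Z|)\,\alpha\tau\le\rho(\alpha).\tag{1}$$

We now change the prior. For each $i\in Z$, move the probability mass $1-\alpha$ from value $0$ to value $z_i$, and let the player opt out at $z_i$. The value $z_i$ had probability zero before, so the distribution of action profiles is unchanged. Hence every action gives every type the same utility as before. Opting out is a best response at $z_i$, where the best utility is $0$. So we again have a pure equilibrium, with the same distribution of allocations. This proves (a).

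For (b), we let the fixed point choose the values too. Write $t_i=1-\pi_i(\bot)$ and fix $\varepsilon>0$. By Kakutani's theorem, there is a pair $(\boldsymbol\pi,\mathbf v)$ such that, for all $i$,

- $\pi_i$ is supported on maximizers of $U_i(v_i,a;\boldsymbol\pi)+\varepsilon\mathbf 1_{a=\bot}$, and
- $v_i$ maximizes $v\cdot(\alpha-t_i)$ over $v\in[0,1]$.

If $t_i>\alpha$, then $v_i=0$. This makes $\bot$ the only maximizer, a contradiction. So $t_i\le\alpha<1$, and $\bot$ is a maximizer. Consequently, all actions have utility at most $\varepsilon$. Each action $a\ne\bot$ in the support has utility exactly $\varepsilon$, and so is served with probability above $\tau$. Moreover, $(1-v_i)(\alpha-t_i)=0$.

Let $\varepsilon\to0$ along a sequence for which $(\boldsymbol\pi,\mathbf v)$ converges. An action in the support of the limit is eventually in the support along the sequence. So, in the limit, all actions have utility at most $0$, and those in the support have utility $0$. The product of the $\pi_i$ is therefore a correlated equilibrium.

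In this equilibrium, players participate independently with probability at most $\alpha$. So at most $\rho(\alpha)$ of them are served in expectation. Let $Z=\{i:v_i=1\}$. A player outside $Z$ participates with probability exactly $\alpha$ and is then served with probability at least $\tau$. This gives (1) again. ∎

Part (a) uses finiteness only in Claim 4. It therefore applies to any mechanism that has an equilibrium as in that claim. Some existence assumption is needed, because a mechanism without equilibria has no bad ones.

Kesselheim and Kodric point out that their example relies on an agent declining a free lottery whose outcomes are all positive. Theorem 3 does not depend on such behavior. Its proof uses only continuity, $U(0)=0$, $U(Y)\le\mathbb E[Y]$, and the first statement of Lemma 2(a). These also hold if $U(Y)$ is the mean of the worst $(1-\tau)$-fraction of outcomes (conditional value at risk), which is a monotone preference.

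## 4 Below the Threshold, Every Finite Mechanism Fails (Main Result 1)

In the *facility environment* with parameters $1\le r<k$ and $s$, there are $k$ groups of $s$ players each, so $n=ks$. A set of players can be served if it meets at most $r$ groups. Write $\theta=r/k$. For $r=1$, this is a combinatorial auction with single-minded bidders: for every two players in different groups, create an item that both need.

The *free lottery* picks $r$ groups uniformly at random and serves all their participating members at no charge. Participating gives player $i$ an expected payoff of $\theta v_i$, whatever the others do. So this mechanism is conservatively $(\theta,0)$-smooth, and no payoff is ever negative. Its price of anarchy is at most $1/\theta$ for risk-neutral players and, by [8, Theorem 4], at most $2/\theta$ for normalized concave utilities.

**Theorem 5.** *Suppose that $\eta=\tau-\theta>0$ and $s>4\theta/\eta^2$. Every finite mechanism for the facility environment has a pure Bayes-Nash equilibrium with independent values in $\{0\}\cup[1,2]$, and a correlated equilibrium with values in $[0,1]$, in each of which*
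$$\mathbb E\Big[\sum_iv_i(x_i)\Big]\le\frac{8r\tau}{\eta^2}\qquad\text{while always}\qquad\mathrm{OPT}\ge\frac{r\eta}{2\tau}\,s.$$
*In particular, its price of anarchy is at least $\dfrac{\eta^3}{16\tau^2k}\,n$.*

The idea is to have a large constant number of players with positive value in each group. The groups then have nearly equal numbers of them, so no choice of $r$ groups serves much more than a $\theta$-fraction.

*Proof.* Let $L=4\theta/\eta^2$ and $\alpha=L/s<1$. The number $Y_g$ of members of group $g$ in $R_\alpha$ has mean $L$ and variance at most $L$. The rank of $R_\alpha$ is the sum of the $r$ largest $Y_g$. By Cauchy–Schwarz,
$$\operatorname{rk}(R_\alpha)\le rL+\Big(r\sum_{g=1}^k(Y_g-L)^2\Big)^{1/2}.$$
Jensen's inequality now gives
$$\rho(\alpha)\le rL+\sqrt{rkL}=kL\Big(\theta+\sqrt{\theta/L}\Big)=\alpha n\Big(\tau-\frac\eta2\Big).$$

Apply Theorem 3 with $H=2$. The expected sum of values is at most $2\rho(\alpha)\le2kL\tau=8r\tau/\eta^2$. Furthermore, $|Z|\ge n\eta/(2\tau)$. The $r$ groups with the most members of $Z$ contain at least $\theta|Z|$ of them. Thus $\mathrm{OPT}\ge\theta|Z|\ge rs\eta/(2\tau)$. ∎

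Given $\lambda<\tau$, choose a positive rational $r/k\in[\lambda,\tau)$ and let $s$ grow. This proves Main Result 1.

## 5 Above the Threshold, Smooth Mechanisms Can Be Repaired (Main Result 2)

Lemma 2(b) is useful only if a deviating player's payment is certain and her value is bounded by her share of the optimum. We modify the mechanism so that both conditions hold.

**Theorem 6.** *Let $M$ be conservatively $(\lambda,\mu)$-smooth with $\lambda>\tau$, in an environment as in Section 2.1. There is a mechanism $M'$, finite if $M$ is, whose price of anarchy is at most*
$$\frac{4}{(1+\gamma^2)(\lambda-\tau)}\cdot\max\Big\{1,\frac{2\mu}{\lambda-\tau}\Big\}.$$

*Proof.* Set $\varepsilon=\kappa(\lambda-\tau)/2$. An action in $M'$ is a pair $(a_i,S_i)$ with $a_i\in\mathcal A_i$, $P_i(a_i)<\infty$ and $S_i\subseteq G$. The mechanism runs the allocation rule of $M$ on $\mathbf a$. Player $i$ receives $x_i(\mathbf a)\cap S_i$ and pays $\varepsilon P_i(a_i)$ regardless of the outcome. She can opt out by playing $(\bot,\emptyset)$.

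Consider an equilibrium of $M'$, and let $\mathbf a$ be the random profile of first components. With $p_i$ denoting the payments of $M$, we have
$$\mathrm{Rev}\ge\varepsilon\sum_i\mathbb E[p_i(\mathbf a)].\tag{2}$$

Fix a valuation profile $\mathbf w$ with optimal allocation $(S_i)_i$, and let $w_i'(x)=w_i(x\cap S_i)$. Then $\mathrm{OPT}(\mathbf w')=\mathrm{OPT}(\mathbf w)$. Let $d$ be in the support of one of the deviations $a_i^*(\mathbf w',\cdot)$. By playing $(d,S_i)$, a player with valuation $w_i$ receives a value in $[0,w_i(S_i)]$ and pays a fixed amount of at most $\varepsilon w_i(S_i)$. By Lemma 2(b),
$$u_i\ge\kappa\,\mathbb E\big[w_i'(x_i(d,\mathbf a_{-i}))\mid\text{signal of }i\big]-(\kappa\tau+\varepsilon)\,w_i(S_i).\tag{3}$$

For a correlated equilibrium, let $\mathbf w$ be the given profile. We average (3) over $d\sim a_i^*(\mathbf w',a_i)$ and over the recommendation $a_i$.

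For a Bayes-Nash equilibrium, the distribution of $\mathbf a_{-i}$ does not depend on the signal. We average (3) over $d\sim a_i^*(\mathbf w',\hat a_i)$, where $\hat a_i$ is an independent copy of $a_i$. By independence, $(\hat a_i,\mathbf a_{-i})$ is distributed like $\mathbf a$.

In both cases we sum over the players and apply smoothness. As payments are non-negative,
$$\begin{aligned}\mathbb E\Big[\sum_iu_i\,\Big|\,\mathbf v=\mathbf w\Big]&\ge\kappa\Big(\lambda\,\mathrm{OPT}(\mathbf w)-\mu\sum_i\mathbb E[p_i(\mathbf a)]\Big)-(\kappa\tau+\varepsilon)\,\mathrm{OPT}(\mathbf w)\\&\ge\varepsilon\,\mathrm{OPT}(\mathbf w)-\frac{2\mu}{\lambda-\tau}\,\mathrm{Rev},\end{aligned}$$
where the last step uses (2). Take the expectation over $\mathbf w$. Since utilities and revenue are non-negative, we obtain $\max\{1,2\mu/(\lambda-\tau)\}\cdot\mathrm{SW}\ge\varepsilon\,\mathbb E[\mathrm{OPT}]$. ∎

**Corollary 7.** *Fix $\gamma$, $r$ and $k$. In the facility environment with values in $\{0\}\cup[1,2]$, the best Bayes-Nash price of anarchy of a finite mechanism is $O(1)$ if $r/k>\tau$ and $\Theta(n)$ if $r/k<\tau$.*

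*Proof.* For $r/k>\tau$, apply Theorem 6 to the free lottery. For $r/k<\tau$, the lower bound is Theorem 5. For the upper bound, serve at most one player using Theorem 8(b) below, and note that $\mathrm{OPT}\le n\max_iv_i$. ∎

We do not know what happens at $r/k=\tau$.

## 6 The Best Guarantee for a Single Item (Main Result 3)

**Theorem 8.** *Consider a single item.*

(a) *Let $\gamma\ge1$, $H>1$, and let $n$ be large enough in terms of $\gamma$. Every finite mechanism has Bayes-Nash price of anarchy at least $(1+\gamma^2)/2$ on values in $\{0\}\cup[1,H]$.*

(b) *For all $\gamma,\zeta>0$, there is a mechanism with price of anarchy at most $\frac{\gamma^2}2+3+\frac1{2\gamma^2}+\zeta$. For values in $\{0\}\cup[1,H]$, it can be taken to be finite.*

*Proof.* (a) The bound is trivial for $\gamma=1$, so let $\gamma>1$ and $y_0=2(1-\tau)<1$. Comparing power series shows
$$-\ln(1-y_0)>\frac{y_0}{1-y_0/2}=\frac{y_0}\tau.$$
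By continuity, there is a $y\in(0,y_0)$ with $-\ln(1-y)>y/\tau$. Let $\alpha=1-(1-y)^{1/n}$. Then $\rho(\alpha)=y$ and $\alpha n\to-\ln(1-y)$. So $n-\rho(\alpha)/(\alpha\tau)>0$ for large $n$.

Apply Theorem 3(a) with $\min\{H,y_0/y\}$ as the upper end of the value range. The set $Z$ is non-empty, so $\mathrm{OPT}\ge1$. The expected sum of values is at most $y_0=2/(1+\gamma^2)$.

(b) Define $\beta_0\in(0,1)$ by $\kappa(1-\beta_0)/(2\beta_0)=\tau$, and let $0<\varepsilon<(1-\beta_0)/3$. Each player opts out, which we record as $b_i=0$, or bids an integer power $b_i$ of $1+\varepsilon$. If anyone bids, the winner is drawn with probability proportional to $b_i^2$ and pays her bid. In addition, every player pays a fee of $\varepsilon b_i$.

Almost every positive bid used in equilibrium has non-negative utility. Because of the fee, losing with such a bid gives a negative payoff. So if the payoff is almost surely zero, the bid always wins. Otherwise, by Lemma 2(a), it wins with probability at least $\tau$. Hence
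$$\mathrm{Rev}\ge\tau\sum_j\mathbb E[b_j].\tag{4}$$

A bid $b>0$ by player $i$ loses with probability
$$\sum_{j\ne i}\frac{b_j^2}{b^2+\sum_{l\ne i}b_l^2}\le\sum_{j\ne i}\frac{b_j^2}{b^2+b_j^2}\le\sum_{j\ne i}\frac{b_j}{2b}.$$
Let $Q_i$ be the expectation of $\sum_{j\ne i}b_j$ given her signal. If $v_i>0$, she can bid $\beta v_i$ for some $\beta\in[\beta_0,\beta_0+\varepsilon]$. Lemma 2(b) with $V=(1-\beta)v_i$ gives
$$u_i\ge\kappa(1-\beta)v_i\Big(1-\tau-\frac{Q_i}{2\beta v_i}\Big)-\varepsilon v_i\ge cv_i-\tau Q_i,\qquad c=\frac{1-\beta_0-3\varepsilon}2.$$
The resulting inequality $u_i\ge cv_i-\tau Q_i$ also holds if $v_i=0$.

In a Bayes-Nash equilibrium, (4) and independence give $\tau Q_i\le\mathrm{Rev}$. So $\sum_iu_i\ge c\max_iv_i-\mathrm{Rev}$ for every value profile. In a correlated equilibrium, the same holds in expectation, by averaging over the recommendations of a highest-value player. Thus $\mathrm{SW}\ge c\,\mathbb E[\mathrm{OPT}]$. As $\varepsilon\to0$,
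$$\frac1c\to\frac2{1-\beta_0}=2+\frac\kappa\tau=\frac{\gamma^2}2+3+\frac1{2\gamma^2}.$$
For values in $\{0\}\cup[1,H]$, it suffices to offer the finitely many bids in $[\beta_0,H]$. ∎

For comparison, consider the first-price auction with $n\ge3$. Choose $\alpha$ with $(1-\alpha)^{n-2}=\tau$. Each of the first $n-1$ players independently has value $1$ and bids $1$ with probability $\alpha$, and otherwise has value $0$ and opts out. The last player always has value $1$ and opts out.

All payoffs are $0$. A bid of at least $1$ never gives a positive payoff, and a lower bid wins with probability at most $\tau$. By Lemma 2(a), this is an equilibrium. Its welfare $1-(1-\alpha)^{n-1}$ tends to $1-\tau$. So the price of anarchy of the first-price auction, over all $n$, is at least $1+\gamma^2$.

## 7 Subadditive Bidders (Main Result 3)

The combinatorial auctions of Section 4 have complements. We finally show that without complements, many items cost only a constant factor more than one.

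Each item can be given to one player, and valuations satisfy $v_i(S\cup S')\le v_i(S)+v_i(S')$. On each item, a player either abstains or submits a non-negative bid. The item goes to a highest bidder, with arbitrary tie-breaking. In the first-price format only winning bids are paid, and in the all-pay format all bids are paid.

**Theorem 9.** *For every $\gamma>0$, simultaneous first-price auctions and simultaneous all-pay auctions with subadditive bidders have price of anarchy at most $6T$, where $T=\lceil8\gamma^2\rceil$.*

Bidding a sample of the prices, as in [5], wins half the value in expectation but may have high variance. We bid higher and then withdraw from the items that are lost in a number of simulated auctions. The total value lost over all rounds is bounded, so in an average round one further auction changes little. We let the real auction play the role of this further one.

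For a vector $q$, we write $q(S)=\sum_{j\in S}q_j$.

**Lemma 10.** *Let a player with subadditive valuation $v$ face random competing bids. Let $q_j$ be the highest of them on item $j$, or $0$ if there is none. For every set $S$, the supremum of her utility over all fixed actions is at least $\frac14v(S)-\frac32T\,\mathbb E[q(S)]$.*

*Proof.* We may assume $\mathbb E[q(S)]<\infty$. Let $g^1,\dots,g^T,h^1,\dots,h^T$ be independent copies of $q$, and let $\varepsilon>0$. Define
$$b_j=\varepsilon+\max_tg_j^t,\qquad W_t=\{j\in S:\ b_j>h_j^l\text{ for all }l\le t\}.$$
Then $S=W_0\supseteq\dots\supseteq W_T$.

The set $W_T$ contains $\{j\in S:\max_tg_j^t\ge\max_th_j^t\}$. Exchanging $g$ and $h$ in the latter set gives a set with the same distribution, and the two cover $S$. By subadditivity and monotonicity, $\mathbb E[v(W_T)]\ge v(S)/2$.

For $0\le t<T$, let $\mathcal F_t$ consist of $g^1,\dots,g^T$ and $h^1,\dots,h^t$. Let $d_t$ be the action that bids $b_j$ on each $j\in W_t$ and abstains elsewhere. Given $\mathcal F_t$, this is a fixed action, and we may evaluate it against competing bids whose maxima are $h^{t+1}$. The set it wins then lies between $W_{t+1}$ and $W_t$. Put
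$$D_t=v(W_t)-v(W_{t+1}),\qquad E_t=b(W_t\setminus W_{t+1}).$$

In both formats, the payoff is at least $v(W_T)-b(S)$. It also differs by at most $D_t+E_t$ from $v(W_t)-b(W_t)$, which is determined by $\mathcal F_t$. By Minkowski's inequality, the utility of $d_t$ is therefore at least
$$\mathbb E[v(W_T)\mid\mathcal F_t]-b(S)-\gamma\sqrt{\mathbb E[D_t^2\mid\mathcal F_t]}-\gamma\sqrt{\mathbb E[E_t^2\mid\mathcal F_t]}.$$

The $D_t$ are non-negative and sum to $v(S)-v(W_T)$. So $\mathbb E[\sum_tD_t^2]\le v(S)\,\mathbb E[v(S)-v(W_T)]\le v(S)^2/2$. Likewise, $\sum_tE_t^2\le b(S)^2$. We apply Jensen's inequality, in the second case conditionally on $b$, and get
$$\frac1T\sum_t\mathbb E\sqrt{\mathbb E[D_t^2\mid\mathcal F_t]}\le\frac{v(S)}{\sqrt{2T}},\qquad\frac1T\sum_t\mathbb E\sqrt{\mathbb E[E_t^2\mid\mathcal F_t]}\le\frac{\mathbb E[b(S)]}{\sqrt T}.$$

The utility of $d_t$, averaged over $t$ and the samples, is thus at least
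$$\Big(\frac12-\frac\gamma{\sqrt{2T}}\Big)v(S)-\Big(1+\frac\gamma{\sqrt T}\Big)\mathbb E[b(S)]\ge\frac{v(S)}4-\frac32\big(T\,\mathbb E[q(S)]+\varepsilon|S|\big).$$
The supremum is at least this average, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 9.* Fix a valuation profile with optimal allocation $(S_i)_i$. Apply Lemma 10 to player $i$, the set $S_i$, and the distribution of competing bids given her signal. In a Bayes-Nash equilibrium, this is the unconditional distribution. In a correlated equilibrium, we average over her signal.

The highest competing bid on an item is at most the revenue from that item, and the sets $S_i$ are disjoint. Summing over the players and taking expectations gives
$$\mathbb E\Big[\sum_iu_i\Big]\ge\frac14\,\mathbb E[\mathrm{OPT}]-\frac32T\cdot\mathrm{Rev}.$$
As utilities are non-negative, $\mathbb E[\mathrm{OPT}]\le6T\cdot\mathrm{SW}$. ∎

A single item is a special case of this setting. By Theorem 8(a), no finite mechanism improves on the order $1+\gamma^2$ when there are many bidders.
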